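\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}

\begin{document}

\title{A Tuned Fixed Window Beats Exponential Backoff in Age of Information for Large Saturated UORA Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the uplink OFDMA-based random access (UORA) mechanism of IEEE 802.11ax, a station doubles its contention window after a collision. Liu, Wang, and Chen proposed turning this doubling off to minimize the average age of information (AAoI), on the evidence of a decoupling approximation and numerical results. We prove their design rule for large saturated (generate-at-will) networks, without decoupling. Let the number $L$ of resource units be fixed, and let the windows scale freely with the number $N$ of stations. Every configuration that allows at least one doubling has AAoI at least $(2.5-o(1))N/L$. The best fixed window attains $(2.360\ldots+o(1))N/L$, and the best power-of-two fixed window attains at most $(2.485+o(1))N/L$. We also prove an exact counterpart for saturated memoryless backoff. For all $N\ge2$ and $L\ge2$, no nonincreasing sequence of transmission probabilities improves on optimized fixed-probability ALOHA, either in AAoI or in any nondecreasing convex age penalty.
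\end{abstract}

\section{Introduction}
IEEE 802.11ax divides the uplink channel into resource units (RUs). Its UORA mechanism lets stations (STAs) contend for these RUs by binary exponential backoff \cite{std}. When the STAs carry status updates, the relevant performance measure is the age of information (AoI), which is the age of the newest update held by the access point (AP) \cite{kaul}. A basic design question is whether reacting to collisions by backing off reduces this age at all.

Liu, Wang, and Chen \cite{liu} gave the first AoI analysis of UORA. Their optimization algorithms rest on the hypothesis that the highest backoff level should be $m=0$, so that the window never changes. They support it numerically, within a model in which all attempts succeed independently with one common probability.

That approximation removes the effects through which backoff might help. Backoff gives the STAs unequal access probabilities, which can raise the throughput of a slot above the maximum of symmetric ALOHA. It also couples the STAs, so the load may fluctuate, and stale STAs could conceivably transmit at favorable times. This paper shows that these effects do not overturn the hypothesis in two settings, both with generate-at-will updates.

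Firstly, we consider memoryless backoff, where an STA transmits with probability $\rho_k$ after $k$ consecutive collisions and $\rho_0\ge\rho_1\ge\cdots$. For every $N\ge2$ and $L\ge2$, a constant sequence is exactly optimal, simultaneously for all nondecreasing convex age penalties (Theorem~\ref{T1}). The proof shows that any excess throughput in one slot is paid for in the next, when the STAs that have just succeeded hold too large a share of the channel.

Secondly, we consider UORA itself, with its uniform counters. For fixed $L$ and large $N$, every configuration with $m\ge1$ is worse than a suitable fixed window by a constant factor (Theorems~\ref{T2} and~\ref{T3}). Thus $m=0$ is optimal for all sufficiently large $N$, even if windows must be powers of two (Corollary~\ref{C1}). The proof allows an arbitrary stationary load process and needs no mean-field stability. This second result is asymptotic: it lifts the standard's upper limit on the window size and gives no explicit threshold for $N$.

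\section{Related Work}
The AoI of fixed-probability ALOHA was studied in \cite{ky}; on one channel its optimum is asymptotically $eN$. Rules that silence fresh STAs do better, reaching about $1.417N$ \cite{yu} and $eN/2$ \cite{cghb}. Backoff does the opposite, since it slows the STAs that have failed. Mean-field approximations for the AoI of carrier-sensing networks are developed in \cite{chen}.

The closest rigorous work is that of Zhu \emph{et al.} \cite{zhu}. They analyze single-channel protocols with a general backoff distribution and no feedback, and find that the best of them attains $2.156N$. In their model the STAs attempt independently of each other. This covers a fixed window but excludes collision-driven backoff. Our Theorem~\ref{T2} is a multichannel calculation of the same kind and agrees with the limit of the formula in \cite{liu}. We include it as a benchmark. The new results are the converses in Theorems~\ref{T1} and~\ref{T3}.

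Collision-driven backoff is usually analyzed with Bianchi's decoupling approximation \cite{bianchi}. Its justification in steady state relies on stability properties of a mean-field limit, which can fail \cite{bmp,cho}. Metastability of saturated exponential backoff is studied in \cite{combes}, and instability of all backoff protocols with an infinite population is proved in \cite{gl}. These works do not concern AoI. Our proofs use the classical rearrangement inequalities \cite{hlp} and a two-coordinate smoothing argument in the style of Hoeffding \cite{hoeffding}.

\section{System Model and Preliminaries}
There are $N$ STAs and $L$ RUs, and time is slotted. Every STA always has a fresh update. A transmitting STA picks an RU uniformly at random, and it succeeds if no other STA picks that RU in the same slot. The \emph{level} of an STA is its number of collisions since its last success. All random choices are independent.

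\subsection{Backoff Mechanisms}
In \emph{UORA} with integer parameters $W_0\ge1$ and $m\ge0$, the window at level $k$ is $W_k=2^{\min(k,m)}W_0$. On entering level $k$ at the end of a slot, an STA draws a counter $c$ uniformly from $\{0,\dots,W_k-1\}$. It transmits $U_k=\max(1,\lceil c/L\rceil)$ slots later. This is the model of \cite{liu} with arrival rate $\lambda=1$.

We call $U_k$ a \emph{gap}, and write $u_k(x)=\Pr\{U_k=x\}$ and $\bar u_k(x)=\Pr\{U_k\ge x\}$. Then $U_k\le W_k$, the function $u_k$ is nonincreasing on $x\ge1$, and $u_k\le(L+1)/W_k$.

In \emph{memoryless backoff}, an STA at level $k$ transmits in each slot with probability $\rho_k$, where $1\ge\rho_0\ge\rho_1\ge\cdots>0$. A constant sequence gives fixed-probability ALOHA.

\subsection{Information Freshness Metric}
The age of STA $i$ starts at $\Delta_i(1)=1$. It satisfies $\Delta_i(t+1)=1$ if $i$ succeeds in slot $t$, and $\Delta_i(t+1)=\Delta_i(t)+1$ otherwise. The AAoI is
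\[
\overline\Delta=\liminf_{T\to\infty}\frac1{NT}\sum_{t=1}^T\sum_{i=1}^N\E\Delta_i(t).
\]
The initial levels and counters are arbitrary.

\section{Analytical Framework}
\subsection{A Drift Inequality for Memoryless Backoff}
Let $N,L\ge2$, and put
\[
\rho^*=\min(1,L/N),\qquad s^*=\rho^*(1-\rho^*/L)^{N-1}.
\]
Thus $s^*$ is the per-slot success probability of an STA under optimized ALOHA.

Suppose the STAs have levels $k_1,\dots,k_N$. Define their odds $o_i=\rho_{k_i}/(L-\rho_{k_i})$ and their \emph{shares} $\sigma_i=o_i/\sum_jo_j$. STA $i$ succeeds with probability $\Theta\sigma_i$, where
\[
\Theta=\frac{L\sum_jo_j}{\prod_j(1+o_j)}
\]
is the expected number of successes in the slot. The first lemma bounds the excess throughput by the unevenness of the shares.

\begin{lemma}\label{L1}
With $V=\sum_i\sigma_i^2-1/N\ge0$, we have $\Theta/(Ns^*)-1\le\Theta V$.
\end{lemma}
\begin{proof}See Appendix~\ref{A1}.\end{proof}

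Fix a slot $t_0$. At the start of slot $t\ge t_0$, call an STA \emph{stale} if it has had no success in slots $t_0,\dots,t-1$. Let $\mathcal F_t$ record the number of STAs at each level at time $t_0$, and the numbers of successes and collisions at each level in each of the slots $t_0,\dots,t-1$. It does not record identities.

Give each STA a \emph{weight} $a_i$, equal to the expected fraction of stale STAs in its level given $\mathcal F_t$. Put
\[
\bar a=\frac1N\sum_ia_i,\qquad C=\bar a-\sum_i\sigma_ia_i,\qquad \Phi=\bar a+s^*C.
\]

\begin{lemma}\label{L2}
For all $t\ge t_0$, we have $0\le C(t)\le\bar a(t)$ and
\[
\E[\Phi(t+1)\mid\mathcal F_t]\ge\Phi(t)-s^*\bar a(t).
\]
\end{lemma}
\begin{proof}See Appendix~\ref{A2}.\end{proof}

\subsection{Cycles and Loads in UORA}
The counters and the levels capped at $m$ form a finite Markov chain. From any initial state, $\overline\Delta$ is a mixture of the mean ages of its closed classes. For lower bounds it therefore suffices to consider a two-sided stationary version with finite mean age, and we do so.

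Put $\tau=N/L$ and $A=\overline\Delta/\tau$. A \emph{cycle} of an STA runs from one of its successes to the next. It contains $J\ge1$ attempts and has normalized length $X=S_J$, where $S_k=\sum_{j<k}U_j/\tau$.

For a function $f$ of a cycle, let $\Lambda(f)$ be $1/L$ times the expected sum of $f$ over the cycles started by successes in slot $0$. Counting slots and age within cycles gives
\begin{equation}\label{palm}
\Lambda(X)=1,\qquad \Lambda(X^2)\le2A.
\end{equation}
The rate of level-$k$ draws per RU and slot, and also of level-$k$ attempts, is $F_k=\Lambda(\1\{J>k\})\le1$.

Let $\mathcal H_t$ be the history of attempts and outcomes before slot $t$, with the counters hidden. Given $\mathcal H_t$, the pending gaps are independent, each conditioned on not having expired. Hence the STAs transmit independently in slot $t$. An STA $i$ that entered level $k$ at the end of slot $t-x$ transmits with probability $h_i(t)=u_k(x)/\bar u_k(x)$. Define
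\begin{gather*}
G(t)=\frac1L\sum_ih_i,\qquad q(t)=\prod_i\Big(1-\frac{h_i}L\Big),\\
q_i(t)=\prod_{j\ne i}\Big(1-\frac{h_j}L\Big),\qquad \vartheta(t)=\frac1L\sum_ih_iq_i\le1.
\end{gather*}
Here $G$ is the load per RU, with $\E G(t)=\Lambda(J)$, and $\vartheta$ is the conditional throughput per RU. Note that $0\le q_i-q\le h_i/L$.

Put $\varepsilon_k^2=(L+1)(1+\ln W_k)/W_k$. Since $\sum_xu_k(x)/\bar u_k(x)\le1+\ln W_k$, we have $\sum_xu_k(x)^2/\bar u_k(x)\le\varepsilon_k^2$. Consequently,
\begin{equation}\label{hsq}
\E\sum_{i\text{ at level }k}h_i^2\le LF_k\varepsilon_k^2.
\end{equation}

Fix functions $\phi_j:\mathbb N\to[0,1]$. The \emph{mark} of a level-$k$ attempt is $\prod_{j\le k}\phi_j(U_j)$, computed from the gaps of its cycle. Let $Y_k(t)$ be the sum, over the STAs at level $k$, of $h_i(t)/L$ times the mark that an attempt in slot $t$ would have. Write $(v*f)(t)=\sum_{x\ge1}v(x)f(t-x)$.

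\begin{lemma}\label{L3}
We have $\E|Y_0-(u_0\phi_0)*\vartheta|\le3\varepsilon_0$ and, for $k\ge1$,
\[
\E\big|Y_k-(u_k\phi_k)*((1-q)Y_{k-1})\big|\le3\varepsilon_k+\varepsilon_{k-1}^2.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{A3}.\end{proof}

Lemma~\ref{L3} does not say that the load is constant. Its fluctuations will be controlled by the next inequality. For $g\ge0$, define
\begin{gather*}
\theta(g)=ge^{-g},\qquad p(g)=1-e^{-g},\qquad y(g)=g-\tfrac12\theta(g),\\
Z(g)=\sum_{k=1}^9(10-k)p(g)^k+\tfrac18p(g)^{10}.
\end{gather*}
Let $\Psi(y)=10y-\frac52y^2$ for $0\le y\le2$, and $\Psi(y)=10$ for $y\ge2$.

\begin{lemma}\label{L4}
Let $G$ and $G'$ be nonnegative, integrable, and identically distributed, with any joint law. Then
\[
\E\Big[\theta(G)\Big(\tfrac{39}8+Z(G')\Big)\Big]\le\Psi\big(\E y(G)\big).
\]
\end{lemma}
\begin{proof}See Appendix~\ref{A4}.\end{proof}

\section{AAoI Optimization}
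\subsection{Memoryless Backoff}
\begin{theorem}\label{T1}
Let $N,L\ge2$, and let $D$ be geometric with $\Pr\{D>n\}=(1-s^*)^n$. For every memoryless backoff rule and every nondecreasing convex function $\psi$ on the positive integers,
\[
\liminf_{T\to\infty}\frac1{NT}\sum_{t=1}^T\sum_{i=1}^N\E\psi(\Delta_i(t))\ge\E\psi(D).
\]
Equality holds for $\rho_k\equiv\rho^*$. In particular, the minimum AAoI is exactly $1/s^*$. Moreover, for all $t>n\ge0$,
\[
\frac1N\sum_i\Pr\{\Delta_i(t)>n\}\ge\frac{(1-s^*)^n}{1+s^*}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{A5}.\end{proof}

Since $1/(1+s^*)\ge1-s^*$, memoryless backoff cannot improve any quantile of the long-run age distribution by more than one slot.

\subsection{UORA}
We first record the performance of a fixed window. Put $\kappa(g)=(e^g-\frac13)/g$.

\begin{theorem}\label{T2}
Fix $L\ge1$ and let $m=0$. If $N\to\infty$ and $W_0/N\to w\in(0,\infty)$, then $L\overline\Delta/N\to\kappa(2/w)$.
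\end{theorem}
\begin{proof}See Appendix~\ref{A6}.\end{proof}

The next theorem allows both $W_0$ and $m$ to depend on $N$ in any way.

\begin{theorem}\label{T3}
For every fixed $L\ge1$,
\[
\liminf_{N\to\infty}\ \inf_{W_0\ge1,\ m\ge1}\frac{L\overline\Delta}N\ge\frac52.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{A7}.\end{proof}

\begin{corollary}\label{C1}
Fix $L\ge1$. For all sufficiently large $N$, some configuration with $m=0$ and $W_0$ a power of two has strictly smaller AAoI than every configuration with $m\ge1$. Over all integer parameters,
\[
\inf_{W_0,m}\overline\Delta=(e^{g^*}+o(1))\frac NL,\qquad e^{g^*}=2.360\ldots,
\]
where $g^*=0.858\ldots$ is the positive root of $(1-g)e^g=1/3$. This value is attained asymptotically by $m=0$ and $W_0\sim2N/g^*$.
\end{corollary}
\begin{proof}
The function $\kappa$ is convex, with minimum $e^{g^*}$ at $g^*$. For $g_1=\ln(1+\sqrt{2/3})$ we have $\kappa(g_1)=\kappa(2g_1)<2.485$. Some power of two $W_0$ puts $2N/W_0$ in $[g_1,2g_1]$, so the first claim follows from Theorems~\ref{T2} and~\ref{T3}.

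For the second claim it remains to exclude $m=0$ with $W_0/N\to0$ or $W_0/N\to\infty$. By \eqref{apriori} in Appendix~\ref{A7}, both force $A\to\infty$.
\end{proof}

\section{Conclusion}
We proved that the fixed-window rule of \cite{liu} is the AAoI-optimal choice of UORA parameters in large saturated networks with a fixed number of RUs and unrestricted window sizes. For memoryless backoff with at least two RUs, the corresponding statement is exact at every network size and holds for all nondecreasing convex penalties.

We do not claim that the constant $5/2$ is sharp. Our results do not decide the optimal $m$ for uniform counters at small $N$ or under the standard's window limit. They also do not cover stochastic arrivals, or Theorem~\ref{T1} with $L=1$.

\appendices
\section{Proof of Lemma~\ref{L1}}\label{A1}
Suppose $N\le L$. The throughput is affine in each transmission probability, so it is at most $\max_{n\le N}n(1-1/L)^{n-1}=Ns^*$. The claim follows.

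Suppose $N>L$, and put $O=\sum_io_i$. Then
\[
\frac L\Theta+2\sum_i\sigma_i^2=\frac1O\prod_i(1+O\sigma_i)+2\sum_i\sigma_i^2.
\]
For fixed $O$, minimize the right side over probability vectors $\sigma$, and choose a minimizer with smallest support. If two positive coordinates vary with fixed sum, the expression is affine in their product. The slope must be negative, since otherwise one coordinate could be set to zero. Hence the two coordinates are equal.

The minimizer is thus uniform on some $n\le N$ coordinates. Minimizing next over $O$ bounds its value below by
\[
b_n=\Big(\frac n{n-1}\Big)^{n-1}+\frac2n,\qquad b_1=3.
\]
We have $b_1=b_2>b_3$. For $n\ge3$, write $b_n=r(1/n)+2/n$, where $r(v)=\exp(1-\sum_{k\ge1}v^k/(k(k+1)))$. For $v\le1/3$,
\[
|r'(v)|\le e\Big(\frac12+\frac v{3(1-v)}\Big)\le\frac{2e}3<2.
\]
So $b_n$ is nonincreasing, and $b_n\ge b_N=L/(Ns^*)+2/N$. This gives $1/(Ns^*)-1/\Theta\le2V/L\le V$.

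\section{Proof of Lemma~\ref{L2}}\label{A2}
\emph{Order of the weights.} The law of the outcome counts in a slot does not depend on which STAs are stale. Given these counts, the successful and colliding STAs of each level are uniformly random disjoint subsets of that level. The weights therefore evolve as follows: run one slot, set the weights of the successful STAs to zero, and average the weights within each new level.

Initially all weights equal $1$. We claim that the weights are always nondecreasing in the level. Indeed, an unsuccessful STA rises by at most one level, so it cannot overtake an STA from a higher level. A successful STA enters level $0$ with weight zero.

Shares are nonincreasing in the level. Chebyshev's sum inequality now gives $0\le C\le\bar a$.

\emph{One slot.} Use primes for time $t+1$ and condition on $\mathcal F_t$. Let $B$ be the set of successful STAs, and put $\sigma(B)=\sum_{i\in B}\sigma_i$. Let $\bar a_B$ be the mean of the old weights outside $B$, taken to be zero if $|B|=N$. Then $\bar a'=(1-|B|/N)\bar a_B$.

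Shares are constant on levels, so averaging does not change the share-weighted sum. Outside $B$, the sequences $a_j$ and $\sigma'_j$ are oppositely ordered. Therefore
\[
\sum_j\sigma_j'a_j'=\sum_{j\notin B}\sigma_j'a_j\le(1-\sigma'(B))\bar a_B.
\]
The odds in $B$ do not decrease and the other odds do not increase, so $\sigma'(B)\ge\sigma(B)$. Together with $C'\ge0$, this yields
\[
C'\ge\bar a_B\big(\sigma(B)-|B|/N\big)_+.
\]
Taking expectations gives $\E C'\ge\sum_ja_jc_j$, where
\[
c_j=\sum_{E\not\ni j}\Pr\{B=E\}\frac{(\sigma(E)-|E|/N)_+}{N-|E|}.
\]

\emph{Order of the coefficients.} Let $k_i\le k_j$, and let $E$ contain neither $i$ nor $j$. Then
\[
\Pr\{B=E\cup\{i\}\}\ge\Pr\{B=E\cup\{j\}\}.
\]
To see this, note that the contributions in which both STAs transmit are equal by symmetry. The remaining contributions are a common factor times $\rho_{k_i}(1-\rho_{k_j})$ and $\rho_{k_j}(1-\rho_{k_i})$, respectively. Since also $\sigma_i\ge\sigma_j$, we get $c_j\ge c_i$.

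A further use of Chebyshev's inequality gives
\[
\E C'\ge\bar a\sum_jc_j\ge\bar a\,\E\big[\sigma(B)-|B|/N\big]=\bar a\Theta V.
\]

\emph{Drift.} Put $z=\sum_i\sigma_ia_i\in[0,\bar a]$. Then $\E\bar a'=\bar a-\Theta z/N$, and hence
\[
\E\Phi'-\Phi+s^*\bar a=s^*\Big[\E C'-\Big(\frac\Theta{Ns^*}-1\Big)z\Big].
\]
By Lemma~\ref{L1}, the right side is nonnegative.

\section{Proof of Lemma~\ref{L3}}\label{A3}
For $k\ge1$, let $I_k(s)$ be $1/L$ times the total mark of the level-$(k-1)$ attempts that fail in slot $s$. Let $I_0(s)$ be $1/L$ times the number of successes in slot $s$.

Consider $Y_k(t)-((u_k\phi_k)*I_k)(t)$. A level-$k$ draw at the end of slot $t-x$ contributes to it the term
\[
\frac{u_k(x)}L\Big(\frac{\1\{U_k\ge x\}}{\bar u_k(x)}-1\Big),
\]
multiplied by a factor in $[0,1]$ that is known before the draw. Revealing the draws in order shows that these terms are martingale differences. The second moment of their sum is at most $(F_k/L)\sum_xu_k(x)^2/\bar u_k(x)$. Thus
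\begin{equation}\label{draws}
\E|Y_k-(u_k\phi_k)*I_k|\le\varepsilon_k.
\end{equation}

Next, the variables $I_k(s)-\E[I_k(s)\mid\mathcal H_s]$ are martingale differences with second moment at most $4$. For $k=0$ this is clear. For $k\ge1$, write $I_k$ as marked attempts minus marked successes, both divided by $L$. The first part has expected conditional variance at most $F_{k-1}/L\le1$, and the second part lies in $[0,1]$. Replacing $I_k$ by its conditional mean in \eqref{draws} therefore costs at most $2(\max_xu_k(x))^{1/2}\le2\varepsilon_k$.

For $k=0$, this conditional mean is $\vartheta$. For $k\ge1$, it differs from $(1-q)Y_{k-1}$ by at most the sum of $h_i^2/L^2$ over level $k-1$. Now apply \eqref{hsq}.

\section{Proof of Lemma~\ref{L4}}\label{A4}
Denote the left side by $T$, and put $\bar y=\E y(G)$. Let $\Gamma_1$ equal $\Psi$ on $[0,0.95]$, and continue it along its tangent $5.25y+2.25625$. Put
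\begin{gather*}
\Gamma_2(y)=4.25y+3.20625,\\
\Gamma_3(y)=1.625y+6.75,\qquad\Gamma_4(y)=10.
\end{gather*}
The lines $\Gamma_2$ and $\Gamma_3$ are the chords of $\Psi$ over $[0.95,1.35]$ and $[1.35,2]$. Hence $\min_j\Gamma_j\le\Psi$, and it suffices to prove $T\le\Gamma_j(\bar y)$ for each $j$.

Let $H_c(z)=\max_{0\le v\le1/e}(vz-cv^2)$. Explicitly, $H_c(z)=z^2/(4c)$ for $0\le z<2c/e$, and $H_c(z)=z/e-c/e^2$ for $z\ge2c/e$. With $(c_1,c_2,c_3,c_4)=(0,22,36,52)$, define the functions of $g$
\[
R_j=\Gamma_j(y)-\tfrac{39}8\theta-c_j\theta^2-H_{c_j}(Z).
\]
We verify below that
\begin{align}
\theta\cdot(\tfrac{39}8+Z)&\le\Psi(y)&&\text{on }[0,1],\label{low}\\
R_1&\ge0&&\text{on }[1,\infty),\label{R1}\\
R_2,R_3,R_4&\ge0&&\text{on }[0,\infty).\label{R2}
\end{align}

These inequalities imply the lemma. For $j\ge2$, take expectations in
\[
\theta(G)Z(G')\le c_j\theta(G)^2+H_{c_j}(Z(G'))
\]
and use \eqref{R2}. For $j=1$, put $\hat\theta(g)=\theta(\min(g,1))\ge\theta(g)$. Both $\hat\theta$ and $Z$ are nondecreasing, so rearrangement gives
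\[
\E[\theta(G)Z(G')]\le\E[\hat\theta(G)Z(G)].
\]
Since $y$ is increasing and $y(1)<0.95$, inequalities \eqref{low} and \eqref{R1} yield $T\le\E\Gamma_1(y(G))$. Jensen's inequality then gives $T\le\Gamma_1(\bar y)$.

\emph{Verification of \eqref{low}.} Summing the polynomial $Z$ gives
\[
\theta\cdot(\tfrac{39}8+Z)=10y-(1-p^{10})\big(g(e^g-1)+\theta/8\big).
\]
On $[0,1]$ we have $1-p^{10}\ge0.98$. After division by $g^2$, it suffices to show that
\[
f(g)=0.98\Big(\frac{e^g-1}g+\frac{e^{-g}}{8g}\Big)-\frac52\Big(1-\frac{e^{-g}}2\Big)^2
\]
is nonnegative on $(0,1]$. This function is convex, with $f(0.9)>0.05$ and $|f'(0.9)|<0.02$. Its tangent at $0.9$ proves the claim.

\emph{Verification of \eqref{R1} and \eqref{R2}.} Table~\ref{tab} lists lower bounds obtained by direct substitution. We interpolate between them using a bound on the second derivative.

\begin{table}[t]
\centering
\caption{Lower bounds on $R_j(g)$.}\label{tab}
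\begin{tabular}{c|rrrr}
$g$&$R_1$&$R_2$&$R_3$&$R_4$\\\hline
0&--&3.20&6.75&10\\
0.2&--&2.27&5.15&7.78\\
0.4&--&1.24&3.16&4.86\\
0.6&--&0.55&1.63&2.53\\
0.8&--&0.21&0.72&1.09\\
1.0&0.08&0.11&0.31&0.41\\
1.2&0.06&0.09&0.22&0.25\\
1.4&0.06&0.14&0.28&0.40\\
1.6&0.13&0.32&0.38&0.66\\
1.8&0.28&0.61&0.46&0.94\\
2&0.52&0.97&0.49&1.17\\
3&3.04&3.55&1.00&1.30\\
4&7.18&7.03&1.99&0.87\\
5&12.05&10.97&3.31&0.61
\end{tabular}
\end{table}

For $k\ge2$,
\[
-(p^k)''=ke^{-g}(1-ke^{-g})p^{k-2}\le\tfrac14.
\]
Hence $-Z''\le9e^{-g}+9.04$. Also $-\theta''=(2-g)e^{-g}$, and $H_c$ is convex with slope in $[0,1/e]$. On the relevant range, $\Gamma_j$ is concave with slope in $[0,\beta_j]$, where $(\beta_j)=(6,4.25,1.625,0)$. Thus $R_j'$ is locally Lipschitz and, almost everywhere,
\begin{multline*}
R_j''(g)\le M_j(g):=\frac{9e^{-g}+9.04}e\\
+(2-g)_+e^{-g}\Big(\frac{\beta_j}2+\frac{39}8+\frac{2c_j}e\Big).
\end{multline*}
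The function $M_j$ is decreasing. On a grid interval $[a,b]$, the function $R_j$ is therefore at least its smaller endpoint value minus $M_j(a)(b-a)^2/8$. This allowance is at most:
\begin{itemize}
\item $0.47$ on $[0,0.6]$ and $0.20$ on $[0.6,0.8]$, for $j\ge2$;
\item $0.04$ on $[1,2]$, for $j=1$;
\item $0.087$, $0.12$ and $0.15$ on $[0.8,2]$, for $j=2,3,4$;
\item $0.48$ on $[2,5]$, for all $j$.
\end{itemize}
Each allowance is below the corresponding entries of the table. Finally, for $g\ge5$, monotonicity of $y$, $\theta$ and $Z$ gives
\[
R_j(g)\ge R_j(5)-\frac{Z(\infty)-Z(5)}e\ge R_j(5)-0.41>0.
\]

\section{Proof of Theorem~\ref{T1}}\label{A5}
Fix $t_0\ge1$, and put $\varphi_n=\E\Phi(t_0+n)$ and
\[
\alpha_n=\E\bar a(t_0+n)=\frac1N\sum_i\Pr\{\Delta_i(t_0+n)>n\}.
\]
We have $\varphi_0=1$. Lemma~\ref{L2} gives $\alpha_n\le\varphi_n\le(1+s^*)\alpha_n$ and $\varphi_{n+1}\ge\varphi_n-s^*\alpha_n$. Thus $\varphi_n\ge(1-s^*)^n$, which proves the tail bound.

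For $K>r\ge0$, let $\Sigma=\sum_{n=r}^{K-1}\alpha_n$. Summing the drift inequality gives $s^*\Sigma\ge\varphi_r-\varphi_K$. Since $\alpha_n$ is nonincreasing, $\varphi_K\le2\Sigma/(K-r)$. Hence
\[
\Sigma\ge\frac{(1-s^*)^r}{s^*+2/(K-r)},
\]
uniformly in $t_0$. Average over $t_0$, and then let $K\to\infty$. The lower time average of $\frac1N\sum_i\E(\Delta_i-r)_+$ is therefore at least $(1-s^*)^r/s^*=\E(D-r)_+$.

Every nondecreasing convex $\psi$ is a constant plus a nonnegative combination of the functions $(d-r)_+$. Fatou's lemma gives the general bound.

Under $\rho_k\equiv\rho^*$, each STA succeeds independently across slots with probability $s^*$. Then $\Delta_i(t)$ has the law of $\min(D,t)$, and equality follows.

\section{Proof of Theorem~\ref{T2}}\label{A6}
When $m=0$, the attempt times of the STAs are independent aperiodic renewal processes, which we take to be stationary. Put $g=2/w$. The largest gap $\ell$ is of order $N$, and $L\E U_0\sim N/g$.

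Given an attempt at time $0$, the probability of an attempt at any specified later time is $O(1/N)$. Indeed, it is at most $\max_xu_0(x)$ times the expected number of attempts in the preceding $\ell$ slots, and that number is bounded.

Condition on the attempts and RU choices of one STA, and select any fixed number $n$ of these attempts. Another STA avoids all of them with probability $1-n/(L\E U_0)+O(N^{-2})$. So all $n$ succeed with probability tending to $e^{-ng}$. By inclusion--exclusion, the outcomes are asymptotically independent, each with success probability $e^{-g}$.

The normalized gaps converge in law to the uniform law on $[0,2/g]$. Hence $\Delta_i/\tau$ converges in law to a backward recurrence time, of mean $2/(3g)$, plus a geometric number of independent gaps. That number has mean $e^g-1$, so the limit has mean $\kappa(g)$.

It remains to prove uniform integrability. From any state, all counters expire within $\ell$ slots, and the chosen STA attempts during the following $\ell$ slots. Its first such attempt succeeds with probability at least $(1-O(1/N))^N\ge c>0$. Thus $\Pr\{\Delta_i>2\ell j\}\le(1-c)^j$ for all $j$.

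\section{Proof of Theorem~\ref{T3}}\label{A7}
It suffices to consider a sequence of stationary networks with $N\to\infty$ and $A$ bounded, and we may pass to subsequences.

By \eqref{palm} and the Cauchy--Schwarz inequality, $F_0\ge1/(2A)$. We also have $F_0\E U_0\le\tau$. Every $h_i$ is at least $1/W_m$, so $G(t)\ge N/(LW_m)$, while $F_0=\E\vartheta\le\E[Ge^{1-G}]$. These facts give, for any $m\ge0$,
\begin{equation}\label{apriori}
W_0=O(N),\qquad N=O(W_m).
\end{equation}
There are two cases.

\subsection{The Case $W_0/N\to0$}
By \eqref{apriori}, the windows double until they are at least of order $N$. We can therefore choose levels $k_0<k_1$, depending on $N$, such that
\[
W_{k_0}\to\infty,\qquad W_{k_1}/W_{k_0}\to\infty,\qquad W_{k_1}/N\to0.
\]
Call the levels $k\ge k_0$ \emph{slow}. Take all $\phi_j\equiv1$, so that $\E Y_k=F_k$. In this subsection, errors $o(1)$ in random quantities are meant in expected absolute value.

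We have $\sum_{k=k_0}^m\varepsilon_k\to0$ and $\sum_{k\ge m}F_k\le\tau/\E U_m=O(1)$. By \eqref{hsq}, the sum of $h_i^2$ over the slow STAs is thus $o(1)$.

Let $\xi(t)$ be $1/L$ times the number of successes from slow levels in slot $t$. Since $q\le e^{-G}$,
\begin{equation}\label{slow}
\E[\xi(t)\mid\mathcal H_t]\le-q\ln q+o(1)\le1/e+o(1).
\end{equation}

An STA below level $k_0$ has succeeded within the last $\sum_{k<k_0}W_k\le W_{k_0}$ slots. So there are at most $LW_{k_0}$ such STAs. Their number changes by $L(\xi-I_{k_0})$ in each slot, with $I_k$ as in Appendix~\ref{A3}. Summation by parts gives
\[
|u_{k_1}*(I_{k_0}-\xi)|\le2(L+1)W_{k_0}/W_{k_1}\to0.
\]
By \eqref{slow} and the martingale estimate of Appendix~\ref{A3}, it follows that $u_{k_1}*I_{k_0}\le1/e+o(1)$.

Apply \eqref{draws} at level $k_0$ and Lemma~\ref{L3} at levels $k_0+1,\dots,k_1$. Bounding $1-q$ by $1$ and commuting the convolutions, we obtain
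\[
Y_{k_1}\le u_{k_0}*\cdots*u_{k_1}*I_{k_0}+o(1)\le1/e+o(1).
\]

Fix $K$ and put $k_2=k_1+K$. Another $K$ applications of Lemma~\ref{L3}, followed by H\"older's inequality and stationarity, give
\[
F_{k_2}\le e^{-1}\E(1-q)^K+o(1).
\]
Also $F_{k_2}\le F_{k_0}=\E\xi\le\E[-q\ln q]+o(1)$. Adding the two bounds yields
\[
2F_{k_2}\le\max_{0\le v\le1}\big[-v\ln v+e^{-1}(1-v)^K\big]+o(1).
\]
The maximum tends to $1/e$ as $K\to\infty$.

A cycle with $J\le k_2$ has $X\le2^KW_{k_1}/\tau=o(1)$. Hence, by \eqref{palm},
\[
1-o(1)=\Lambda(X\1\{J>k_2\})\le\sqrt{2AF_{k_2}}.
\]
Letting $N\to\infty$ and then $K\to\infty$ gives $\liminf A\ge e>5/2$.

\subsection{The Case $W_0/N\to w\in(0,\infty)$}
Pass to a subsequence along which $m$ is constant or tends to infinity. For each $k$, the normalized gap $U_k/\tau$ converges in law to the uniform law on $[0,2P_k]$. Since $m\ge1$,
\begin{equation}\label{table}
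0<2P_0=P_1\le P_2\le\cdots.
\end{equation}

\emph{Step 1: Bounding the survival of a cycle.}
We have $\sum_kF_k\le\tau/\E U_0=O(1)$, so \eqref{hsq} gives $\E\sum_ih_i^2\to0$. Moreover,
\[
0\le e^{-G}-q\le\sum_ih_i^2,\qquad 0\le\vartheta-Gq\le\sum_ih_i^2.
\]
Since $ge^{-g}\to0$ as $g\to\infty$, it follows that
\[
\E|1-q(t)-p(G(t))|\to0,\qquad \E|\vartheta(t)-\theta(G(t))|\to0.
\]

Fix $k$, take $\phi_k\equiv1$, and iterate Lemma~\ref{L3}. For $\phi(x)=\prod_{j<k}\phi_j(x_j)$ we obtain
\begin{equation}\label{survive}
\Lambda(\1\{J>k\}\phi)=\sum_x\phi(x)f_k(x)\prod_{j<k}u_j(x_j)+o(1),
\end{equation}
where
\[
f_k(x)=\E\Big[\theta(G(0))\prod_{j=1}^kp\big(G(x_0+\dots+x_{j-1})\big)\Big].
\]
The normalized gaps are bounded for fixed $k$. Approximation by step functions on boxes therefore extends \eqref{survive} to uniformly bounded, uniformly Lipschitz functions of $S_k$.

Choose a pair $(G,G')$, each with the law of $G(0)$, such that $\theta(G)$ and $G'$ are comonotone. For $k\ge1$, the arithmetic--geometric mean inequality bounds a product of $k$ nonnegative numbers by the mean of their $k$th powers. Stationarity and rearrangement then give
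\begin{equation}\label{cap}
f_k(x)\le\E[\theta(G)p(G')^k]\qquad\text{for all $x$ and $k\ge0$}.
\end{equation}

\emph{Step 2: A Lagrangian bound.}
Fix $\nu\ge0$. By \eqref{palm},
\[
\nu\E G+5-A\le\Lambda\big(\nu J+5X-X^2/2\big).
\]
Each gap is drawn independently of the past. So the right side equals $\sum_k\Lambda(\1\{J>k\}d_k^N(S_k))$, where
\[
d_k^N(S)=\nu+(5-S)\frac{\E U_k}\tau-\frac{\E U_k^2}{2\tau^2}.
\]
This converges to $d_k(S)=\nu+P_k(5-S)-\frac23P_k^2$. Let $\tilde S_k$ be the partial sums of independent limiting gaps, and put $e_k=\E[d_k(\tilde S_k)_+]$.

Replace $d_k^N$ by its positive part, and apply \eqref{survive} and \eqref{cap} term by term. The tail of the sum is uniformly small. Indeed, $(d_k^N)_+\le\nu+25/2$, and it vanishes once $S_k$ exceeds a fixed constant. If all gaps are sampled at the start of the cycle, the probability that $S_k$ is below that constant decays geometrically in $k$, uniformly for large $N$. Therefore
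\begin{equation}\label{lagr}
\nu\E G+5-A\le\E\Big[\theta(G)\sum_{k\ge0}e_kp(G')^k\Big]+o(1).
\end{equation}

\emph{Step 3: Eliminating the window parameters.}
By \eqref{table}, the quantity
\[
d_k(\tilde S_k)/P_k=\nu/P_k+5-\tilde S_k-\tfrac23P_k
\]
is nonincreasing in $k$. For $n\ge1$, let $\eta$ be the smaller of $n$ and the first index at which it is nonpositive. This is a bounded stopping time, and
\begin{align*}
\sum_{k<n}e_k&=\E\big[\nu\eta+5\tilde S_\eta-\tilde S_\eta^2/2\big]\\
&\le\nu\E\eta+\tfrac{25}2-\tfrac12(\E\tilde S_\eta-5)^2.
\end{align*}

Let $s$ be the convex piecewise linear function with $s(0)=0$ and slope $P_k$ on $[k,k+1]$. Optional stopping and Jensen's inequality give $\E\tilde S_\eta=\E s(\eta)\in[s(\E\eta),s(n)]$. Thus $\E\tilde S_\eta=s(j)$ for some real $j\in[\E\eta,n]$.

Put $s_0(j)=\max(j/2,\,j-1/2)$. By \eqref{table}, the ratio $s/s_0$ is nondecreasing. Let $P'$ be its value at the point where $s=5$. Then $|s(j)-5|\ge|P's_0(j)-5|$ for every $j$, so
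\[
\sum_{k<n}e_k\le\max_{0\le j\le n}\Big[\nu j+\tfrac{25}2-\tfrac12(P's_0(j)-5)^2\Big].
\]

Now choose $P=\max(P',1/2)$ and $\nu=10P^2-5P\ge0$. If $P'<1/2$, then $\nu=0$, and replacing $P'$ by $P$ cannot decrease the maximum. With $P$ in place of $P'$, the bracket is increasing on $[0,1]$. For $j\ge1$ it equals $\nu/2+P^2(50-\frac12(\frac{21}2-j)^2)$. Consequently,
\[
\sum_{k<n}e_k\le\frac\nu2+P^2\Big(50-\frac12\Big(\frac{21}2-n\Big)_+^2\Big),\qquad n\ge1.
\]
Summation by parts turns this into
\begin{equation}\label{poly}
\sum_{k\ge0}e_kp(g)^k\le\frac\nu2+P^2\Big(\frac{39}8+Z(g)\Big).
\end{equation}

\emph{Step 4: Conclusion.}
Insert \eqref{poly} into \eqref{lagr}, and apply Lemma~\ref{L4}. With $\bar y=\E y(G)$ and $v=\min(\bar y,2)$, we obtain
\begin{align*}
A&\ge5+\nu\bar y-P^2\Psi(\bar y)-o(1)\\
&\ge5+(10P^2-5P)v-P^2\big(10v-\tfrac52v^2\big)-o(1)\\
&=\tfrac52+\tfrac52(1-Pv)^2-o(1).
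\end{align*}
Hence $\liminf A\ge5/2$, which proves the theorem.

\end{document}
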